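# The Third Option: Consumer Disclosure, Seller Rejection, and Defensive Data Fees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A marketplace can charge for consumer data partly because a seller that refuses will face informed rivals. Liu, Lu, and Wang (2026) show that voluntary disclosure removes this threat in duopoly. We ask whether the protection survives with more sellers. Each consumer compares $k$ of $n$ sellers, and tastes are i.i.d. with a density, a finite mean, and no upper bound. We let $n$ and the product valuation $v$ grow, and study symmetric equilibria, including mixed ones. Suppose privacy costs are small. If $k=2$, the revenue of a lone rejecting seller grows without bound. If $3\le k\le6$, it converges in every such equilibrium to what the seller would earn against rivals priced at zero. Data fees and platform profit per seller then have the same limits as under mandatory collection. For every $k\ge3$ and every privacy cost, some equilibrium has this outcome under a growth condition, which for logit demand is $v=o(\log n)$. With exponential tastes and small privacy costs, a threat is present with only three sellers when anonymous prices are capped at their no-data level or posted before consent.

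## 1. Introduction

A seller considering a marketplace's data service must ask what happens if it declines. Its rivals may then target its customers with personalized discounts, and the platform can charge for averting that loss.

Liu, Lu, and Wang (2026), hereafter LLW, show that consumer disclosure rights eliminate this defensive payment in duopoly. After one seller rejects, a single subscriber remains. It would capture any surplus that disclosure creates, so consumers with a positive privacy cost stay anonymous. The rejecting seller keeps its no-data revenue.

With more sellers, the remaining subscribers compete for consumers who disclose, so data still flow after a rejection. This exposes the rejecting seller to poaching. It also raises the subscribers' anonymous prices, which helps that seller. Hence our question: *what does a seller earn by refusing data when consumers control disclosure and all of its many rivals subscribe?*

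### 1.1. Approach and Contributions

We keep LLW's timing, privacy cost, and contracting protocol. We replace the Hotelling line with random-utility demand in which each consumer compares $k$ of $n$ sellers. The main results concern symmetric equilibria of large markets with tastes unbounded above.

First, for small privacy costs, the rejection payoff moves from one extreme to the other between $k=2$ and $k=3$. With two options it diverges, and under a growth condition it approaches monopoly revenue. With three to six options it converges, in every equilibrium, to the lowest level that rivals could impose. Disclosure rights then give the seller no protection in the limit. Under the growth condition, this outcome also arises in some equilibrium for every $k\ge3$ and every privacy cost.

Second, we analyze the anonymous market in mixed strategies. This is necessary: for $3\le k\le6$ and small privacy costs, large markets have no symmetric pure equilibrium after a rejection. The main step is an inequality showing that sellers cannot sustain the price dispersion needed to keep consumers anonymous.

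Third, with exponential tastes and small privacy costs, we examine two remedies at every market size $n\ge k\ge3$. Neither LLW's anonymous-price cap nor posting prices before consent removes the threat.

### 1.2. Literature Review

**Data sales and rejection payoffs.** Fees supported by externalities on nonbuyers go back to Katz and Shapiro (1986) and Jehiel et al. (1996). Montes et al. (2019) study data sales to duopolists whose consumers can pay to hide. Chen and Zhang (2026) show that a sole tracking firm cannot attract privacy-sensitive consumers. LLW use that mechanism to eliminate the threat, and we adopt their decomposition of data value. These three privacy models have at most two sellers, so a nonsubscriber never faces competing subscribers.

**Personalized pricing and privacy choice.** Our demand system follows Perloff and Salop (1985), with random consideration sets in the spirit of Chen and Riordan (2007). Rhodes and Zhou (2024) study personalized pricing in general oligopoly. Rhodes and Zhou (2025) show that data sharing can harm consumers who stay anonymous, and our upward pressure on anonymous prices is an instance of that externality. Anderson et al. (2023) study opt-in with targeted discounts, and Ali et al. (2023) show that disclosure can intensify competition. To our knowledge, this work does not determine a nonsubscriber's payoff when several subscribers compete and disclosure is endogenous.

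**Hold-up and price dispersion.** That sellers exploit consumers who commit before seeing prices is the insight of Diamond (1971). That random prices sustain consumers' demand for competing offers is central to Burdett and Judd (1983). Both forces operate here through the disclosure decision.

**Roadmap.** Section 2 gives the model, Section 3 the main results, and Section 4 the remedies and a logit example. Section 5 concludes. Proofs are in the Appendix.

## 2. Model and the Value of Platform Data

**Market.** There are $n$ sellers with zero production cost and a mass $n$ of unit-demand consumers. Each consumer considers a uniformly random set of $k\ge2$ sellers, so each seller is considered by mass $k$. She values a considered seller $i$ at $x_i=v+\xi_i$, and not buying gives zero.

The tastes $\xi_i$ are i.i.d. with distribution $F$. Throughout, $F$ has a density, $E|\xi|<\infty$, and $\bar F=1-F$ is positive everywhere. *Logit* means $F(\xi)=\exp(-e^{-\xi})$, and *exponential* means $F(\xi)=1-e^{-\xi}$ on $[0,\infty)$. A consumer's *favorite* is her highest-valued seller, and $g$ is the gap between her two highest values.

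**Regimes and timing.** Under voluntary data disclosure (VDD), events unfold as in LLW:

1. Data access is determined and observed.
2. Sellers choose uniform prices in $[0,\infty]$, where $\infty$ means no offer.
3. Consumers, knowing their values but not the realized prices, choose whether to disclose at cost $c>0$. They disclose when indifferent.
4. Subscribers observe disclosers' values and the uniform prices, and make them nonnegative personalized offers.
5. Consumers buy. Anonymous consumers face uniform prices. Disclosers face personalized offers from subscribers and uniform prices from other sellers.

Under mandatory data collection (MDC), a consumer must disclose or leave. Under no data collection (NDC), everyone is anonymous.

We study two continuations. Under *full access*, every seller subscribes. After a *rejection*, all subscribe except one seller, the *holdout*, indexed by $0$.

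Let $m_1>m_2$ be a consumer's two highest values among subscribers, with $m_2=-\infty$ if she considers only one. Let $u_0=(x_0-p_0)^+$ if she considers the holdout, whose price is $p_0$, and let $u_0=0$ otherwise. Stage 4 has the usual Bertrand outcome: the best subscriber sells at $m_1-\max\{u_0,m_2\}$ when this is positive. Writing $a_i$ for subscribers' uniform prices, anonymity and disclosure yield

$$U^A=E\max\{u_0,\max_i(x_i-a_i)\},\qquad U^D=E\max\{u_0,m_2\}-c. \tag{1}$$

**Equilibrium.** An *equilibrium* is symmetric among subscribers. They draw uniform prices independently from one distribution $\mu$, and the holdout draws independently from $\mu_0$. Consumers stay anonymous exactly when $U^A>U^D$. Each seller's prices are optimal with disclosure decisions held fixed.

### 2.1. Seller Adoption and Platform Data Value

Let $R_N$, $R_B$, and $R_U$ be a seller's gross revenue under NDC, under full access, and as the holdout. The platform takes a commission $\gamma\in[0,1)$ and makes sequential offers. It commits that, after a rejection, all other sellers will have access, with subsidies if needed.

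On the adoption path, each seller compares $(1-\gamma)R_B$ minus the fee with $(1-\gamma)R_U$. As in LLW's Lemma 1 and Proposition 1, the fee is therefore $(1-\gamma)(R_B-R_U)$, and the platform's gain per seller is

$$V=G+(1-\gamma)T,\qquad G=R_B-R_N,\qquad T=R_N-R_U. \tag{2}$$

LLW call $G$ the sales-revenue effect and $T$ the competition-threat effect. Define the *revenue floor*

$$\underline R=\max_{p\ge0}\;kp\,\Pr\Big(\xi_0-\max_{1\le i<k}\xi_i\ge p\Big)>0 .$$

This is what a seller earns in a covered market when every rival charges zero.

### 2.2. Scope and Limitations

All limits take $n,v\to\infty$ with $F$, $k$, and $c$ fixed. Some statements require a *thick* sequence, meaning that

$$1/n+F(-sv)=o\big(\bar F(Mv)\big)\quad\text{for all } s,M>0 .$$

For logit or exponential tastes, this says $v=o(\log n)$. For tastes bounded below, it holds when $n$ grows fast enough.

We do not treat tastes that are bounded above, such as LLW's Hotelling tastes. For $k\ge7$ we prove that an equilibrium without seller protection exists, but not that every equilibrium is of this kind.

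## 3. Product-Market Equilibrium

### 3.1. Benchmarks

**Proposition 1 (Existence and benchmarks).**

(A) *Both continuations have an equilibrium under VDD and under MDC.*

(B) *Under VDD, a consumer who considers only one subscriber never discloses. If $n=k=2$, rejection therefore leads to the no-data game.*

(C) *Along any sequence of equilibria, $\liminf R_U^{VDD}\ge\underline R$. If $k\ge3$, then $R_U^{MDC}\to\underline R$ and $R_B^{MDC}\to E[g]$.*

Part (B) is LLW's threat-elimination result, which holds in our demand system too. Part (C) shows that mandatory collection drives the holdout to the floor.

### 3.2. Voluntary Disclosure: Hold-Up in the Anonymous Channel

Write $\bar\mu(p)=\mu([p,\infty])$ and define the *hold-up value*

$$\Psi=\sup_{0\le p\le v/2}p\,\bar\mu(p)^{k-1}.$$

It measures what a seller can collect from an anonymous consumer by undercutting her other $k-1$ uniform prices.

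**Lemma 1 (Unbounded hold-up).** *In either VDD continuation:*

(A) *If $2\le k\le6$, there is $\bar c=\bar c(F,k)>0$ such that, for $c<\bar c$, $\Psi\to\infty$ along every sequence of equilibria. For logit or exponential tastes with $k=3$, one can take $\bar c=0.083$.*

(B) *For every $k\ge2$ and $c>0$, every thick sequence admits equilibria with $\Psi\to\infty$.*

To see the logic of part (A), suppose subscribers post one moderate price above $c$. Only consumers strongly attached to their favorite stay anonymous, so each seller wants to charge more. Random prices could stop this, because occasional discounts make anonymity attractive. But discounts must pay for themselves through extra sales. The proof shows that, with at most six options, they cannot be both deep enough and frequent enough.

### 3.3. Two Options: Rejection Is Rewarded

**Proposition 2 (Two options).** *Let $k=2$ and $c<\bar c$. Along every sequence of VDD equilibria, $R_U\to\infty$ and $V\to-\infty$. If the sequence is thick, the ratio of $R_U$ to the monopoly revenue $\max_p2p\bar F(p-v)$ tends to one.*

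The holdout's consumers consider only one subscriber, so they never disclose. Disclosure elsewhere pushes that subscriber's uniform price up, and the holdout benefits. Under the protocol of Section 2.1, universal adoption would require paying sellers.

### 3.4. Three or More Options: The Full Threat Returns

**Proposition 3 (Loss of seller protection).** *The statements below hold along every sequence of VDD equilibria if $3\le k\le6$ and $c<\bar c$. For any $k\ge3$ and $c>0$, every thick sequence admits VDD equilibria along which they hold.*

(A) *$R_U^{VDD}\to\underline R$, and hence $T^{VDD}-T^{MDC}\to0$.*

(B) *The share of the holdout's potential customers who disclose tends to one. The holdout's price is random in all sufficiently large markets.*

(C) *Under full access, the disclosing share tends to one and $R_B^{VDD}\to E[g]$. Fees and seller net profits have the same limits as under MDC, and $V^{VDD}-V^{MDC}\to0$.*

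A third option lets a consumer insure against the holdout's price: by disclosing, she makes two subscribers compete for her. If many consumers went without this insurance, the holdout would exploit them. So almost all disclose, including those who end up buying from the holdout. It must then win them against rivals willing to cut their prices to zero.

The claim about every equilibrium needs some bound on $c$. If the no-data game has a symmetric pure equilibrium with price at most $c$, then (1) shows that nobody discloses at those prices. That equilibrium survives under VDD and has $T=0$.

## 4. Extensions and Counterfactuals

Sections 4.1 and 4.2 assume exponential tastes, $v\ge1$, and any $n\ge k\ge3$. No limits are taken, and ordinary triopoly is included. The symmetric pure no-data equilibrium has price $1$ and $R_N=1$.

### 4.1. Capping Anonymous Prices

LLW's Proposition 11 shows that, in duopoly, capping uniform prices at the no-data level preserves sellers' no-data profits and weakly raises welfare. We apply their selection among pure equilibria: highest seller revenue under full access, and highest holdout revenue after a rejection.

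**Proposition 4 (Threat under the cap).** *Let $c\le1/5$ and $b=1-c$, and cap uniform prices at $1$. In both VDD continuations, pricing at the cap is an equilibrium and attains the selected revenue. It gives*

$$T=(1-e^{-b})^2>0,\qquad G=-be^{-b}<0.$$

*Provision is strictly profitable exactly when $(1-\gamma)(1-e^{-b})^2>be^{-b}$. It lowers each seller's net profit by the fraction $T$, and welfare per consumer by $c(1-e^{-b})$.*

For example, at $c=0.02$ and $\gamma=0.05$ the platform provides the service, and sellers lose 39% of their no-data profit. The cap still protects each consumer, but its guarantees for sellers and welfare do not extend to three sellers.

### 4.2. Posting Prices Before Consent

**Proposition 5 (Threat with posted prices).** *Suppose consumers see uniform prices before deciding whether to disclose. An equilibrium exists, and every equilibrium, symmetric or not, has $R_U\le2e^{c-1}$. Hence $T>0$ whenever $c<1-\ln2$.*

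With posted prices, the holdout's customers need no insurance. They can still obtain their second-best subscriber's value by disclosing, and this limits what the holdout can charge.

### 4.3. A Logit Counterfactual

Table 1 gives large-market limits for logit tastes with $k=3$, $c=0.08$, and $\gamma=0.15$. By Proposition 3, its last column applies to every equilibrium.

**Table 1.** Limiting outcomes per seller.

| Outcome | NDC (pure equilibrium) | MDC and VDD |
|---|---:|---:|
| Seller revenue | 1.500 | 1.216 |
| Revenue after rejecting | n/a | 0.472 |
| Seller net profit | 1.275 | 0.401 |
| Platform profit | 0.225 | 0.816 |

Here $G=-0.284$ and $T=1.028$. The service lowers seller revenue, so the platform's gain comes entirely from the threat. Sellers lose about 69% of their net profit although disclosure is voluntary.

## 5. Conclusion and Managerial Implications

Disclosure rights protect a rejecting duopolist because its consumers have only one subscriber left to turn to. In the large markets studied here, a second subscriber in the consumer's comparison set can remove that protection completely.

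**First, count the sellers that a consumer compares.** Markets with the same number of sellers can give opposite rejection payoffs at $k=2$ and $k=3$.

**Second, do not read high consent rates as evidence that data fees are productive.** In Table 1 almost everyone consents, and sellers pay for a service that lowers their revenue.

**Third, protect sellers through the access rule.** Price caps and posted prices can leave the threat in place. LLW's mandatory equal access, which activates the service only if all sellers adopt, gives $T=0$ at any market size by construction.

Whether every logit equilibrium loses protection when $k\ge7$ and $c$ is small remains open.

---

# Appendix

## EC.1. The Anonymous Pricing Subgame

Fix $\lambda\in[1/2,1)$ and put $\ell=\lambda v$. Unless stated otherwise, $\lambda=1/2$. Call a consumer *regular* if she does not consider the holdout and all her values are at least $\ell$. Order her values as $x_1>\dots>x_k$, with corresponding prices $a_1,\dots,a_k$, and set

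$$Y=\min\Big\{x_2,\ \min_{i\ge2}(x_2-x_i+a_i)\Big\}.$$

Her best anonymous alternative to her favorite yields $x_2-Y$. If anonymous, she therefore buys from her favorite at price $p$ when $p<g+Y$. By (1), she is anonymous exactly when

$$E\min\{a_1-g,\,Y\}<c. \tag{3}$$

Fix a subscriber. Let $D(p)$ be its uniform-price demand and $r(p)=pD(p)$. Its personalized revenue does not depend on $p$, so it maximizes $r$. Let $a$ denote a draw from $\mu$, and let $t=\min\operatorname{supp}\mu$.

Let $A$ be the mass of regular anonymous consumers whose favorite is this subscriber. By symmetry, a mass $kA$ of regular anonymous consumers considers it. The nonregular consumers who consider it have mass at most

$$\varepsilon=\frac{k(k-1)}{n-1}+k^2F(\ell-v)\to0 .$$

**Lemma EC.1.** *For each $C>0$ there is $\alpha(C)>0$, depending only on $C$, $F$, and $k$, such that $\Psi\le C$ implies $A\ge\alpha(C)$ for all large $n$ and $v$.*

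**Lemma EC.2.** *Let $2\le k\le6$. There is $\bar c(F,k)>0$ such that, if a sequence of equilibria has $t\le\ell$ and $\varepsilon=o(A)$, then $c\ge\bar c$. For logit or exponential tastes with $k=3$, one can take $\bar c=0.083$.*

**Lemma EC.3.** *Suppose $\Psi\to\infty$ along a sequence of equilibria. Fix the holdout or, under full access, any seller. Let $B$ be the mass of anonymous consumers who consider it.*

(A) *Its uniform-price revenue is at least $(\Psi/4)(B-o(1))$.*

(B) *Under full access, or if $k\ge3$, both $B$ and its revenue from anonymous consumers tend to zero.*

## EC.2. Proofs of Main Results

**Proof of Proposition 1.** (B) With one subscriber, (1) gives $U^D=Eu_0-c<U^A$.

(A) We first show that $U^A=U^D$ only on a null set, for any $(\mu,\mu_0)$. By (B), we may assume the consumer considers at least two subscribers. If $U^A=Eu_0$, indifference requires $E(m_2-u_0)^+=c$, which determines $m_2$ given $x_0$.

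If $U^A>Eu_0$, then $m_1-t>u_0$ with positive probability. The best subscriber is then strictly preferred when its price is close enough to $t$. So $U^A$ strictly increases with $m_1$, whereas $U^D$ does not depend on it. Given the other values, at most one such $m_1$ yields indifference.

For fixed values, the utilities in (1) are weakly continuous in $(\mu,\mu_0)$. Along any convergent sequence of distributions, the anonymity indicator thus converges almost everywhere. Represent prices by almost surely convergent random variables. Since purchase ties are null, demand is jointly continuous in $(p,\mu,\mu_0)$ for finite $p$. Uniform-price revenue is also continuous at $p=\infty$, being at most $kp\bar F(p-v)\to0$.

The Kakutani–Fan–Glicksberg theorem (Glicksberg 1952) gives a fixed point for any closed-graph correspondence, with nonempty convex values, from a nonempty compact convex subset of a locally convex space to itself. Apply it to best replies on pairs $(\mu,\mu_0)$. It also applies if $\mu$ is restricted to a nonempty closed convex set.

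Under MDC, entry utility $U^D$ strictly increases with $x_0$ unless it equals $m_2^+-c$. Indifference is again null, and the same proof applies.

(C) Let $p^*$ attain $\underline R$. At $p^*$, the holdout sells to every participating consumer with $x_0-p^*>\max\{0,m_1\}$. Under VDD everyone participates. Under MDC with $k\ge3$, everyone with $m_2\ge c$ does, and their share tends to one. In both cases $R_U\ge\underline R-o(1)$.

A discloser buys from the holdout at $p$ only if $x_0-p\ge m_1$. Hence, under either regime,

$$\text{the holdout's revenue from disclosers is at most }\underline R. \tag{4}$$

This gives $R_U^{MDC}\to\underline R$. Finally, $R_B^{MDC}=E[g\mathbf 1\{m_2\ge c\}]\to E[g]$. ∎

**Proof of Lemma 1.** (A) Suppose $\Psi\le C$ along a subsequence. Since $\Psi\ge\min\{t,v/2\}$, eventually $t\le C\le\ell$. Lemma EC.1 gives $\varepsilon=o(A)$. Lemma EC.2 then gives $c\ge\bar c$, a contradiction.

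(B) Set $L=4v$ and $\eta=1/(100k^2)$. Restrict $\mu$ to the closed convex set where $\mu([0,L))\le\eta$, and take a fixed point as above. Thus $\mu$ maximizes $\int r\,d\mu$ over that set.

If the constraint is slack, a little mass can be moved to any price, so the fixed point is an unrestricted equilibrium. It has $\Psi\ge(v/2)(1-\eta)^{k-1}$. It remains to rule out $\mu([0,L))=\eta$ along a subsequence.

*Step 1: Few anonymous consumers value two sellers highly.* Let $S=\{x:E(x-a)^+>2v-c\}$ and $\sigma=\Pr(v+\xi\in S)$. For large $v$,

$$(L+2v/\eta,\infty)\subseteq S\subseteq(2v,\infty).$$

A regular consumer with $x_1\in S$ and $x_2\le2v$ is anonymous. So eventually $A\ge\sigma\ge\bar F((3+2/\eta)v)$, and thickness gives $\varepsilon=o(A)$.

Let $A'$ be the part of $A$ with $x_2\ge L$. For these consumers,

$$x_2-c<U^A\le E(x_1-a)^++(x_2-L)+k\eta L,$$

which forces $x_1\in S$. By independence, $A'\le k^2\sigma\bar F(3v)=o(A)$.

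*Step 2: Bounding the lowest anonymous value.* Let $\tau$ be the infimum of $x_1$ over regular anonymous consumers. Those with $x_2<L$ buy from their favorite at $\tau$ whenever no rival charges less than $L$. Thus

$$r(\tau)\ge\tau(1-k\eta)(A-A'). \tag{5}$$

The mass on $[0,L)$ can feasibly be moved anywhere, so it must lie on global maximizers of $r$. Hence $\max r\le L(kA+\varepsilon)$, and (5) gives $\tau\le8kv$ eventually.

*Step 3: A feasible improvement.* Let $t'$ be the lowest support point of $\mu$ restricted to $[L,\infty]$. For $v\ge4c$, every regular anonymous consumer satisfies

$$v/4<U^A\le(x_1-t')^++k\eta x_1 .$$

Letting $x_1\to\tau$ gives $\tau-t'\ge v/8$, so $t'\le\tau(1-1/(64k))$. A regular consumer buys from a nonfavorite at $t'$ only if $x_2\ge L$, so $r(t')\le t'(A+kA'+\varepsilon)$.

Since $k\eta=1/(100k)$, comparison with (5) gives $r(\tau)>r(t')$ eventually. Moving the mass at and just above $t'$ to $\tau>L$ is feasible and profitable, a contradiction. ∎

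**Proof of Proposition 2.** Lemma 1(A) gives $\Psi\to\infty$ in both continuations. For the holdout, $B=2$ by Proposition 1(B), so Lemma EC.3(A) gives $R_U\to\infty$. Under full access each discloser pays $g$, so Lemma EC.3(B) gives $R_B\to E[g]$. By (2), $V\le R_B-(1-\gamma)R_U\to-\infty$.

Now take a thick sequence and any $\lambda\in[1/2,1)$. Suppose $\mu([0,\ell])\ge\eta$ for some fixed $\eta>0$ along a subsequence. Then $t\le\ell$. Regular consumers with $x_2\le2v$ and $x_1>v+2v/\eta$ have $U^A>2v$ and are anonymous. So eventually $A\ge\bar F(2v/\eta)$, and $\varepsilon=o(A)$. This contradicts Lemma EC.2. Hence $\mu([0,\lambda v])\to0$.

At the price $\lambda v-2\sqrt v$, the holdout sells whenever both tastes lie in $(-\sqrt v,\sqrt v)$ and its rival charges more than $\lambda v$. Thus $R_U\ge(2-o(1))\lambda v$. Monopoly revenue lies between $R_U$ and $2(v+E|\xi|)$. Let $\lambda\uparrow1$. ∎

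**Proof of Proposition 3.** Lemma 1 gives $\Psi\to\infty$ in both continuations, for all or for some equilibria as claimed.

(A) Lemma EC.3(B) and (4) give $\limsup R_U^{VDD}\le\underline R$. Proposition 1(C) gives the rest.

(B) The first claim is $B\to0$. If the holdout's price were deterministic, a discloser who buys from it would gain at least $c$ by staying anonymous. All its revenue would then come from anonymous consumers and would tend to zero. This contradicts (A).

(C) Under full access, Lemma EC.3(B) shows that the anonymous share and anonymous revenue vanish. Each discloser pays $g$, so $R_B^{VDD}\to E[g]$. Apply Proposition 1(C) and Section 2.1. ∎

**Proof of Proposition 4.** Since $v\ge1$, everyone buys at capped prices. In the no-data game with rivals at $1$, demand at $p$ is at most $e^{1-p}$, with equality for $p\ge1$. So $1$ is an equilibrium price. It is the only symmetric pure one, because log demand has slope $-1$ at any symmetric price.

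For a consumer who considers the holdout, put $s=m_1-m_2$, $y=x_0-m_2$, and $\kappa=2/k$. By memorylessness, $g$ and $s$ are standard exponential, and $s$ is independent of $y$. Moreover,

$$\Pr(y>u)\le\kappa e^{-u},\quad\text{with equality for }u\ge0. \tag{6}$$

When all prices equal $1$, this consumer is anonymous exactly when $\max\{y,s\}>b$. Any other consumer is anonymous exactly when $g>b$.

Consider a deviation to $p=1-d$. Since $(1-d)e^d\le1$, it is unprofitable if it multiplies demand by at most $e^d$.

*Subscribers.* If $p\le c$, uniform-price revenue is at most $pe^{1-p}\le ce^{1-c}\le e^{-b}$, using $c\le1/5$. The cap yields at least $e^{-b}$, from consumers with $g>b$ who favor this seller.

If $p>c$, then $d<b$, so an anonymous consumer can buy from the deviator only if it is her best subscriber. Demand changes only among consumers who consider the holdout. There the conditional sale probability is

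$$\Pr(\max\{y,s\}>b,\ y<s+d)=(e^{-b}-\kappa e^{-2b})+\tfrac12\kappa e^{-2b}e^{d}.$$

Both terms are positive, so demand rises by a factor of at most $e^d$.

*The holdout.* Its buyers fall into three groups:

- Anonymous buyers with $s\le b$ have mass $2e^{-b}(1-e^{-b})$.
- Anonymous buyers with $s>b$ need $y>s-d$. Their mass is at most $e^{d-2b}$, with equality at $d=0$.
- Disclosing buyers need $s+p<y\le b$. With $w=(b-p)^+\le d$, their mass is $e^{-b}(e^w-1)(1-e^{-w})\le e^{-b}(e^d-1)$.

Revenue at the cap is therefore $R_U=2e^{-b}-e^{-2b}$. Demand at $p$ is at most $R_U+(e^{-b}+e^{-2b})(e^d-1)$. This is at most $R_Ue^d$ because $b>\ln2$.

*Selection.* In any capped pure equilibrium, the holdout's buyers are anonymous. At its price $p$, they satisfy $y\ge p+\max\{-c,s-1\}$. By (6), its revenue is at most

$$2pe^{1-p}E\big[e^{-\max\{b,s\}}\big]\le2e^{-b}-e^{-2b}.$$

Under full access, a common price $p\le c$ yields revenue $p$. A common price $p\in[c,1]$ yields

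$$E[g\mathbf 1\{g\le p-c\}]+pe^{c-p}=1-be^{c-p}.$$

Revenue is thus largest at the cap. The formulas for $T$ and $G$ follow, and (2) gives the provision condition. Net profit is $(1-\gamma)(1-T)$. Under full access everyone still buys her favorite, while a share $1-e^{-b}$ incurs $c$. ∎

**Proof of Proposition 5.** For fixed prices, disclosure and purchase ties are null. Dominated convergence makes revenues continuous on $[0,\infty]^n$, so the fixed-point theorem above gives an equilibrium.

At any posted prices, a buyer from the holdout is anonymous, since disclosing would only cost her $c$. She prefers her purchase to disclosure, so $y\ge p-c$, where $p$ is the holdout's price. By (6), revenue is at most $2pe^{c-p}\le2e^{c-1}$. ∎

**Proof of Table 1.** Logit demand is log-concave in own price (Caplin and Nalebuff 1991), so the first-order condition characterizes symmetric pure no-data equilibria. It reads $1/p=E[F'(Z)]/E[\bar F(Z)]$, where $Z=\max\{p-v,\xi_1,\dots,\xi_{k-1}\}$. The right side is a positive continuous function of $p-v$, with limits $(k-1)/k$ at $-\infty$ and $1$ at $+\infty$. Hence solutions exist and are bounded, and $R_N\to k/(k-1)$.

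Gumbel order statistics give $E[g]=k\ln(k/(k-1))$. Also $\underline R=\max_p kp/(1+(k-1)e^p)=kw$, where $we^w=1/((k-1)e)$. Substitute $k=3$. ∎

## EC.3. Proofs of Results in the Appendix

**Proof of Lemma EC.1.** Let $N=\min\{v,a_1,\dots,a_k\}$. Since $\bar\mu$ is nonincreasing and $\Psi\le C$,

$$EN\le2\int_0^{v/2}\min\{1,(C/p)^{k/(k-1)}\}\,dp\le2kC.$$

Put $\beta=2^{k-1}C$. For large $v$, $\Psi\le C$ also gives $\Pr(a_1<\beta)\ge1/2$.

Choose $K$ with $\Pr(|\xi|\le K)>0$. Consider consumers who do not consider the holdout and whose nonfavorite tastes all lie in $[-K,K]$. They are regular for large $v$, and they satisfy $\min\{a_1-g,Y\}\le2K+N$. For $g>\beta$, splitting on the event $a_1<\beta$ gives

$$E\min\{a_1-g,Y\}\le(\beta-g)/2+2K+2kC.$$

By (3), those with $g>\beta+4K+4kC$ are anonymous. Tastes are unbounded above, so their mass is bounded away from zero. ∎

**Proof of Lemma EC.2.** Put $\theta=\varepsilon/A$ and $H=(\max r)/A$. Since $A>0$, a small positive price earns positive revenue, so $H>0$ and $t>0$. Because $t\le\ell$, we have $Y\ge t$. Let $g_0$ be the infimum of $g$ over regular anonymous consumers, and set

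$$q=g_0+t,\qquad z=\bar\mu(q).$$

We use four inequalities.

(i) *Consumers need discounts.* By (3), each regular anonymous consumer has $c>E\min\{a-g,t\}=t-E(g+t-a)^+$. Letting $g\to g_0$ gives $c\ge t-E(q-a)^+$.

(ii) *The price $q$ is safe.* Almost every consumer counted in $A$ has $g+Y>q$. Hence $H\ge q$.

(iii) *Discounts cannot be too frequent.* Every price in the support has $D(p)=HA/p$. Each consumer buys at most once, so symmetry gives $\int D\,d\mu\le A+\varepsilon$. Hence $E[1/a]\le(1+\theta)/H$.

(iv) *Discounts cannot be too deep.* A regular anonymous consumer buys from a nonfavorite at $t$ only if her favorite charges at least $g+t\ge q$. Thus $D(t)\le A+(k-1)Az+\varepsilon$, and $t\ge H/(1+(k-1)z+\theta)$.

By Cauchy–Schwarz and (iii), $E[a\mathbf 1\{a<q\}]\ge(1-z)^2H/(1+\theta)$. With (ii),

$$E(q-a)^+\le H\Big[(1-z)-\frac{(1-z)^2}{1+\theta}\Big]\le H\,[z(1-z)+\theta].$$

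Combining this with (i) and (iv) gives

$$c\ge H(\delta_k-2\theta),\qquad \delta_k=\min_{0\le z\le1}\Big[\frac1{1+(k-1)z}-z(1-z)\Big]. \tag{7}$$

For $k\le6$ we have $\delta_k>0$, because

$$z(1-z)\big(1+(k-1)z\big)\le\frac14+\frac{4(k-1)}{27}\le\frac{107}{108}.$$

This is the only use of $k\le6$.

It remains to bound $H$ below. At any price $p\le v/2$, consumers counted in $A$ buy whenever all rivals charge at least $p$. Hence $H\ge\Psi$. If $H\le1$, Lemma EC.1 therefore gives $A\ge\alpha(1)$. Choose $d>0$ with $\Pr(g\le d)\le\alpha(1)/2$. At least half of $A$ then buys at price $d$, so $H\ge d/2$. Letting $\theta\to0$ in (7) proves the lemma with $\bar c=\delta_k\min\{1,d/2\}$.

Logit and exponential tastes have hazard rate at most one, so $\bar F(x+1)\ge\bar F(x)/e$. Given the other values, the anonymous values of $x_1$ form an upper half-line. Thus at least $A/e$ consumers buy at price $q+1$, and

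$$eH\ge q+1\ge t+1\ge H/(k+\theta)+1.$$

We may therefore take $\bar c=\delta_k/(e-1/k)$. The cubic $(1+2z)(1/5+z-z^2)$ attains its maximum on $[0,1]$ at $z=(1+\sqrt{9.4})/6$, where it is below $0.99$. Hence $\delta_3>1/5$ and $\delta_3/(e-1/3)>0.083$. ∎

**Proof of Lemma EC.3.** (A) All of this seller's rivals are subscribers. Choose $p\le v/2$ with $p\bar\mu(p)^{k-1}\ge\Psi/2$, so that $p\to\infty$. Suppose the seller charges $p/2$. An anonymous consumer whose tastes all lie in $(-p/4,p/4)$ buys from it whenever every rival charges at least $p$. The excluded consumers have mass $o(1)$, so revenue is at least $(\Psi/4)(B-o(1))$.

(B) Each of the seller's potential customers considers at least two subscribers. Let $\rho$ be the range of her tastes, which is integrable. If she is anonymous, then $U^A>m_2-c\ge\min_ix_i-c$. If all her values are negative, she pays nothing. Otherwise $U^A$ is at most $\max_ix_i$ minus her expected payment. In both cases her expected payment is at most $\rho+c$.

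The seller's revenue from anonymous consumers is therefore at most

$$kE\big[(\rho+c)\mathbf 1\{\text{anonymous}\}\big]. \tag{8}$$

Together with (4), this bounds its uniform-price revenue independently of $n$ and $v$. Part (A) then forces $B\to0$. The distribution of $\rho$ is fixed and integrable, so (8) tends to zero as well. ∎
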